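# ORACLE EFFICIENCY OF CROSS-VALIDATED DYNAMIC PENALIZED SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the one-pass dynamic penalized spline of Xue and Yao (2022), tuned by generalized cross-validation, is asymptotically as accurate as a smoothing spline that uses all the data and an oracle penalty. The ratio of their design-weighted integrated squared errors tends to one almost surely. With a penalty on the $q$th derivative, the largest knot gap need only be $O(n^{-1/(2q+1)})$. The knots may depend on past responses, and a suitable insertion schedule stores $O(n^{1/(2q+1)})$ numbers. The result assumes an i.i.d. design with density bounded above and away from zero, i.i.d. errors with four moments, splines of degree at least $2q-1$, and a regression function in $H^q$ that is not a polynomial of degree below $q$. The cross-validation search is confined to penalties above a sufficiently large multiple of $n^{1/(2q+1)}$, and the oracle to penalties of at least $\log n$. For all degrees $p\ge q$, and under weaker conditions on the design and errors, we also lower the knot exponent needed for the minimax rate from above $(2q-1)/\{(2q+1)(2q-3)\}$ to $1/(2q+1)$, which is best possible.

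*Key words and phrases:* Generalized cross-validation, nonparametric regression, oracle efficiency, streaming data.

## 1. Introduction

Spline smoothing recovers a function from noisy observations by balancing fit against roughness. Consider the model
$$y_i=f_0(x_i)+\varepsilon_i,\qquad x_i\in[0,1].$$
Write $H^q$ for the Sobolev space of order $q$ on $[0,1]$, and put $J(f,g)=\int_0^1f^{(q)}g^{(q)}$ and $J(f)=J(f,f)$. When all the data are available, the reference estimator is the smoothing spline
$$\hat f_{n,\lambda}=\operatorname*{argmin}_{f\in H^q}\ \sum_{i=1}^n\{y_i-f(x_i)\}^2+\lambda J(f).\tag{1.1}$$
Minimizing over splines with prescribed knots instead gives the penalized spline of O'Sullivan (1986), studied by Claeskens, Krivobokova and Opsomer (2009) and Xiao (2019). With $\lambda$ of order $n^{1/(2q+1)}$ and enough knots, both estimators have squared error of the minimax order $n^{-2q/(2q+1)}$ (Stone (1982)). In practice $\lambda$ is chosen by the generalized cross-validation (GCV) of Craven and Wahba (1978). Speckman (1985) and Li (1986) proved asymptotic optimality results for GCV with full data.

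In a data stream, a new knot arrives after the earlier observations have been discarded. Xue and Yao (2022) handle this by comparing each observation with a projection of the candidate function onto the spline space in use when that observation arrived. Their main result, Theorem 2 of that paper, gives the rate $O_p(n^{-2q/(2q+1)})$ for $q\ge2$. It requires $\lambda\asymp n^{1/(2q+1)}$ and an expected largest knot gap of order $n^{-\nu}$, with
$$\nu>\frac{2q-1}{(2q+1)(2q-3)}.\tag{1.2}$$
For $q=2$ this calls for more than $n^{3/5}$ knots, so the summary matrix has more entries than there are observations. The theorem also does not cover the GCV choice of $\lambda$ used in their algorithm.

Later work has treated memory, efficiency and tuning. Zhang and Simon (2022) and Quan and Lin (2024) attained the minimax rate in one pass with other estimators. Quan and Lin use memory of order $n^{1/(2q+1)}$, and prove that this order is needed over Hölder classes. Yang and Yao (2023) gave lower bounds on the efficiency of online local smoothers relative to full-data estimates, and Zhang and Lei (2025) select among online estimators by rolling validation.

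The closest recent work is by Yi, Wang and Zhao (2026), who study dynamic cubic splines in the broader setting of exponential families. They obtain the minimax rate, and a discrepancy of smaller order from the offline fit with the same knots and penalty. They assume of order $n^{2/3}$ quasi-uniform knots, a growing start-up sample, and a penalty taken from a fixed finite set of multiples of $n^{1/5}$.

Our main contribution is an almost sure oracle property with leading constant one. Under the conditions of Theorem 2 below, the GCV-tuned dynamic spline matches the best full-data smoothing spline with $\lambda\ge\log n$. It does so with $O(n^{1/(2q+1)})$ knots and stored numbers, the order already needed for the minimax rate alone. To our knowledge, no such property has been established for a one-pass estimator with this memory. Li's theorem does not apply here. The knots may depend on the responses, so the fit is not linear in them, and the comparison is with a different family of estimators. We also show, under conditions weaker than those of Xue and Yao, that (1.2) can be replaced by the sharp condition $\nu\ge1/(2q+1)$.

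Section 2 describes the estimator and an implementation with small memory. Section 3 states the results and outlines the technique. The proofs are in Section 4. We report no numerical study.

## 2. Methodology and Algorithm

### 2.1. Dynamic penalized spline estimation

Fix integers $p\ge q\ge1$, and set
$$\gamma=1/(2q+1).$$
Let $\{0,1\}\subseteq\kappa_1\subseteq\kappa_2\subseteq\cdots\subset[0,1]$ be finite knot sets, and let $\Delta_i$ be the largest gap in $\kappa_i$. Let $\mathbb S_i$ be the space of $C^{p-1}$ splines of degree $p$ with knots $\kappa_i$. Let $P_i$ be the orthogonal projection onto $\mathbb S_i$ for the inner product $\langle f,g\rangle_{H^1}=\int_0^1(fg+f'g')$. The estimator of Xue and Yao (2022) is
$$\tilde f_{n,\lambda}=\operatorname*{argmin}_{f\in\mathbb S_n}\ \sum_{i=1}^n\{y_i-P_if(x_i)\}^2+\lambda J(f).\tag{2.1}$$
It is unique once there are $q$ distinct design points, because each $P_i$ reproduces polynomials of degree below $q$.

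We recall their matrix form. Let $b_i$ be the vector of B-splines of $\mathbb S_i$, let $C_{ji}$ be the matrix of $H^1$ inner products between $b_j$ and $b_i$, and put $Q_{ji}=C_{ji}C_{ii}^{-1}$. Then $P_ib_j=Q_{ji}b_i$ and $Q_{ki}=Q_{kj}Q_{ji}$ for $i\le j\le k$. Define
$$S_n=\sum_{i=1}^nQ_{ni}b_i(x_i)b_i(x_i)^{\rm T}Q_{ni}^{\rm T},\qquad T_n=\sum_{i=1}^ny_iQ_{ni}b_i(x_i),\qquad R_n=\sum_{i=1}^ny_i^2,$$
and $D_n=\int_0^1b_n^{(q)}b_n^{(q){\rm T}}$. The coefficient vector of $\tilde f_{n,\lambda}$ is $c=(S_n+\lambda D_n)^{-1}T_n$.

### 2.2. Implementation and dynamic knots insertion

The residual sum of squares and the degrees of freedom are functions of the summaries:
$$W(\lambda)=\sum_{i=1}^n\{y_i-P_i\tilde f_{n,\lambda}(x_i)\}^2=R_n-2c^{\rm T}T_n+c^{\rm T}S_nc,\qquad {\rm df}(\lambda)={\rm tr}\{S_n(S_n+\lambda D_n)^{-1}\}.$$
The GCV score of Xue and Yao is
$$V(\lambda)=\frac{W(\lambda)/n}{\{1-{\rm df}(\lambda)/n\}^2}.\tag{2.2}$$
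Given a constant $c_\lambda>0$, let $\hat\lambda_n$ minimize $V$ over $[c_\lambda n^\gamma,n]$. One may instead use the geometric grid in this interval that starts at $c_\lambda n^\gamma$ and has ratio $1+1/\log n$. All our results hold for both choices.

The theorems below do not depend on a particular knot schedule. The following one keeps the memory small by inserting knots only at powers of two.

**Algorithm 1.** Fix constants $A>0$ and $A'\ge0$, and an initial knot set. For $n=1,2,\ldots$:

1. If $n=2^j$, insert at most $A'2^{j\gamma}$ knots by any rule based on the stored summaries, such as the curvature rule of Xue and Yao. Then bisect knot intervals until none is longer than $A2^{-(j+1)\gamma}$. Store the knot set, and start a new matrix $G_j=0$ and vector $t_j=0$.
2. With $2^j\le n<2^{j+1}$, read $(x_n,y_n)$. Add $b_n(x_n)b_n(x_n)^{\rm T}$ to $G_j$, add $y_nb_n(x_n)$ to $t_j$, and update $R_n$.
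3. When an estimate is requested, compute $\hat\lambda_n$ on the grid and then $\tilde f_{n,\hat\lambda_n}$, using
$$S_n=\sum_jQ_{n,2^j}G_jQ_{n,2^j}^{\rm T},\qquad T_n=\sum_jQ_{n,2^j}t_j .$$

**Proposition 1.** *Algorithm 1 has $\Delta_n\le An^{-\gamma}$ and $|\kappa_n|=O(n^\gamma)$. In exact arithmetic, and apart from any workspace used by the optional insertion rule, it needs $O(n^\gamma)$ real numbers of memory, including in Step 3. Step 2 takes a binary search and $O(1)$ further operations.*

## 3. Theoretical Results

We first give the rate under general conditions, and then the main result. Let $F_n$ be the empirical distribution function of $x_1,\ldots,x_n$. For a distribution function $F$, put $d_n=\|F_n-F\|_\infty$ and $\|g\|_F^2=\int g^2\,dF$.

**Assumption 1.** *$f_0\in H^q$, and $F$ has a density $w$ on $[0,1]$ with $0<w_-\le w\le w_+<\infty$.*

**Assumption 2.** *$E(\varepsilon_i^2\mid x_i,\kappa_i)$ is bounded by a constant, and $E(\varepsilon_i\varepsilon_j\mid x_i,\kappa_i,x_j,\kappa_j)=0$ for $i<j$.*

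**Assumption 3.** *At least one of the following holds:*

*(a) $E\Delta_n=O(n^{-\gamma})$ and $Ed_n=O(n^{-\gamma})$;*

*(b) $E\Delta_n=O(n^{-2q/(4q^2-1)})$ and $d_n=O_p(n^{-\gamma})$.*

Case (a) is the important one. Its design condition holds for i.i.d. designs and for regular deterministic ones.

Case (b) is included so that Theorem 1 contains Theorem 2 of Xue and Yao (2022). Indeed, $2q/(4q^2-1)$ is smaller than the bound in (1.2), and they assume $d_n=O_p(n^{-1/2})$. Assumption 2 covers both alternatives in their Assumption 4, when the second is read as joint independence of $\varepsilon_j$ from the past and from $(x_j,\kappa_j)$. Their further conditions linking $F_n$ to the knots are not needed.

**Theorem 1.** *(i) Suppose that Assumptions 1–3 hold, with any $p\ge q\ge1$. Let either $c_1n^\gamma\le\lambda_n\le c_2n^\gamma$ for positive constants $c_1,c_2$, or $\lambda_n=\hat\lambda_n$ with any $c_\lambda>0$. Then*
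$$\|\tilde f_{n,\lambda_n}-f_0\|_2^2=O_p(n^{-2q/(2q+1)}).$$

*(ii) For every sequence of positive integers $k_n=o(n^\gamma)$, there is an $f_0\in C^q([0,1])$ such that*
$$\limsup_{n\to\infty}\ n^{2q/(2q+1)}\inf_s\|s-f_0\|_2^2=\infty,$$
*where $s$ ranges over piecewise polynomials of degree at most $p$ with at most $k_n$ pieces.*

Part (ii) is an approximation bound of a standard kind. It shows that the exponent $\gamma$ cannot be lowered, however the knots are placed. For $q=2$, the requirement $\nu>3/5$ thus becomes the sharp requirement $\nu\ge1/5$.

The main result shows that the same order of knots suffices for efficiency. It needs a more specific sampling model.

**Assumption 4.** *The pairs $(x_i,\varepsilon_i)$ are i.i.d., with $x_i\sim F$ independent of $\varepsilon_i$, $E\varepsilon_i=0$, $E\varepsilon_i^2=\sigma^2>0$ and $E\varepsilon_i^4<\infty$. Each $\kappa_i$ is a function of $\{(x_j,y_j):j<i\}$. There are constants $A$ and $i_0$ such that $\Delta_i\le Ai^{-\gamma}$ for $i\ge i_0$.*

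No mesh ratio or minimal gap is imposed, and the density need not be smooth.

Let $\{\phi_k\}$ be the orthonormal basis of $L^2(F)$ that diagonalizes the penalty, so that $J(\phi_k,g)=\rho_k\langle\phi_k,g\rangle_F$ for $g\in H^q$. Here $\rho_1=\cdots=\rho_q=0$ and $\rho_k\asymp k^{2q}$ for $k>q$. This is classical for $w=1$ (see Utreras (1983)), and follows in general from the min–max principle. Put $\theta_k=\langle f_0,\phi_k\rangle_F$ and $a_k=a_k(h)=(1+h^{2q}\rho_k)^{-1}$, and define
$$L_n(h)=\sum_k(1-a_k)^2\theta_k^2+\frac{\sigma^2}{n}\sum_ka_k^2,\qquad L_n^*=\inf_{h>0}L_n(h).\tag{3.1}$$
This is the usual asymptotic risk of (1.1) at $\lambda=nh^{2q}$.

**Theorem 2.** *Suppose that Assumptions 1 and 4 hold, that $p\ge2q-1$, and that $f_0$ is not a polynomial of degree less than $q$. There is a constant $C_*$, depending only on $p,q,w_-,w_+$, such that if $c_\lambda\ge C_*A^{2q}$, then with probability one*
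$$\frac{\|\tilde f_{n,\hat\lambda_n}-f_0\|_F^2}{\inf_{\lambda\ge\log n}\|\hat f_{n,\lambda}-f_0\|_F^2}\longrightarrow1.\tag{3.2}$$
*Moreover, with probability one, the numerator and the denominator are both $\{1+o(1)\}L_n^*$, and*
$$\|\tilde f_{n,\hat\lambda_n}-\hat f_{n,\hat\lambda_n}\|_F^2=o(L_n^*).$$

The degree condition includes cubic splines with a second-derivative penalty. By Theorem 1(ii) and the corollary below, the conclusion fails for some $f_0$ if there are only $o(n^\gamma)$ knots.

We have not made $C_*$ explicit. If $A$ in Algorithm 1 is replaced by a sequence decreasing to zero arbitrarily slowly, then Assumption 4 holds for every $A>0$. Every $c_\lambda>0$ then works, at the price of an arbitrarily slowly growing factor in memory.

**Corollary 1.** *Under the conditions of Theorem 2, with probability one, $\|\tilde f_{n,\hat\lambda_n}-f_0\|_2^2$ is*

*(i) $o(n^{-2q/(2q+1)})$ in all cases;*

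*(ii) $O(n^{-(2q+1)/(2q+2)})$ if $f_0\in H^{q+1}$;*

*(iii) $O(n^{-2l/(2l+1)})$ if $\sum_k\rho_k^{l/q}\theta_k^2<\infty$ for some $l\in[q,2q]$.*

The procedure does not need to know which case holds. For $q=2$, it stores $O(n^{1/5})$ numbers and reaches the rates $n^{-5/6}$ in (ii) and up to $n^{-8/9}$ in (iii). These statements concern a fixed $f_0$, so (i) does not conflict with the minimax bound. We do not settle whether (3.2) persists for $p<2q-1$, or when GCV is minimized over all $\lambda>0$.

We now outline the technique. The first step is a localized bound for $g-P_ig$ on arbitrary knots. It lets us sum the projection errors over the design at the cost $\Delta_i^{2q}$ per observation, rather than the worst-case $\Delta_i^{2q-1}$. The weighted-norm method behind it is in the tradition of Douglas, Dupont and Wahlbin (1975) and de Boor (1976).

The second step linearizes (2.1) around the population smoother. We use a penalty-dependent norm, as in Shang and Cheng (2013), and the argument of Strang's first lemma (Ciarlet (1978)). Dependence of the knots on the responses then enters through a single Hilbert-space martingale. The linearization gives
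$$V(nh^{2q})-\frac1n\sum_{i=1}^n\varepsilon_i^2=\Big[1+O\big\{(An^{-\gamma}/h)^{q-1/2}\big\}+o(1)\Big]L_n(h),$$
and the same expansion holds for the loss.

Finally, for each fixed $f_0\in H^q$, the best $h$ is of larger order than $n^{-\gamma}$. The relative error in the expansion therefore vanishes at the best $h$. This is why the critical order of knots is enough.

## 4. Supplementary Material: Proofs

### 4.1. Auxiliary results

Constants $C$ depend only on $p,q,w_-,w_+$. Constants $C'$ may depend on all fixed quantities, but not on $n$ or $h$. Put
$$\langle f,g\rangle_{F_n}=\int fg\,dF_n,\qquad \langle f,g\rangle_h=\langle f,g\rangle_F+h^{2q}J(f,g),$$
and let $\|\cdot\|_{h,*}$ be the norm dual to $\|\cdot\|_h$. For $0<h\le1$, the Sobolev interpolation inequalities give
$$\|g'\|_2\le Ch^{-1}\|g\|_h,\qquad\|g\|_\infty^2\le Ch^{-1}\|g\|_h^2.\tag{4.1}$$
Integration by parts then gives
$$|\langle f,g\rangle_{F_n}-\langle f,g\rangle_F|\le d_n(\|f'\|_2\|g\|_2+\|f\|_2\|g'\|_2)\le C\frac{d_n}{h}\|f\|_h\|g\|_h.\tag{4.2}$$

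We use two standard facts about splines of degree $p'\le p$ whose knot gaps are at most $\delta\le1$ (Schumaker (2007), Chapters 4 and 6).

**(S1)** If $g\in H^r$ with $0\le r\le p'+1$, there is a spline $s$ such that
$$\|\omega\,(g-s)^{(j)}\|_2\le C\delta^{r-j}\|\omega\,g^{(r)}\|_2,\qquad 0\le j\le\min(r,p'),$$
for every weight $\omega>0$ whose logarithm is $\delta^{-1}$-Lipschitz. To obtain this form, thin the knots until all gaps lie in $[\delta,3\delta]$, and sum the local error bounds for a quasi-interpolant. For $r=0$, take $s=0$.

**(S2)** If $s=\sum_jc_jB_j$, where the B-splines $B_j$ form a partition of unity and have supports $I_j$, then $|I_j|c_j^2\le C\int_{I_j}s^2$.

**Lemma 1.** *Let $\Delta_i\le\delta\le1$, $1\le r\le p+1$ and $g\in H^r$. There is a $c>0$, depending only on $p$, such that for all $x\in[0,1]$,*
$$|(g-P_ig)(x)|^2\le C\delta^{2r}\int_0^1\big\{1+\delta^{-1}e^{-c|x-t|/\delta}\big\}g^{(r)}(t)^2\,dt.\tag{4.3}$$
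*Consequently,*
$$\|g-P_ig\|_\infty^2\le C\delta^{2r-1}\|g^{(r)}\|_2^2,\qquad\|g-P_ig\|_2^2\le C\delta^{2r}\|g^{(r)}\|_2^2.\tag{4.4}$$
*If $\Delta_m\le\delta\le1$, then also*
$$\sum_{m\le i<2m}(g-P_ig)(x_i)^2\le Cm\,\delta^{2r-1}(\delta+d_{2m})\|g^{(r)}\|_2^2.\tag{4.5}$$

*Proof.* Let $\Pi$ be the $L^2$ projection onto the splines of degree $p-1$ with knots $\kappa_i$. Their B-splines $B_j$ have supports $I_j$ of length at most $p\delta$. Fix $x$, and put $\omega(t)=e^{a|t-x|/\delta}$ with $0<a\le1$.

We first show that $\Pi$ is stable in the weighted norm. Given $\psi\in L^2$, write $s=\Pi\psi=\sum_jc_jB_j$. Choose $t_j\in I_j$, and put $s^\#=\sum_j\omega(t_j)^2c_jB_j$. On $I_j$ we have $|\omega^2-\omega(t_j)^2|\le Ca\,\omega\,\omega(t_j)$. By Jensen's inequality and (S2),
$$\|\omega^{-1}(\omega^2s-s^\#)\|_2^2\le Ca^2\sum_j\omega(t_j)^2c_j^2|I_j|\le Ca^2\|\omega s\|_2^2.$$
Since $\int ss^\#=\int\psi s^\#$, it follows that
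$$\|\omega s\|_2^2=\int s(\omega^2s-s^\#)+\int\psi s^\#\le Ca\|\omega s\|_2^2+C\|\omega\psi\|_2\|\omega s\|_2.$$
Fixing $a$ small enough gives $\|\omega\Pi\psi\|_2\le C\|\omega\psi\|_2$.

Next, define $e(x)=\int_0^x(g'-\Pi g')$ and $\psi=1_{[0,x]}-\sum_{j:I_j\subseteq[0,x]}B_j$. Then $|\psi|\le1$, and $\psi$ vanishes outside $[x-p\delta,x]$. For every spline $s_0$ of degree $p-1$,
$$e(x)=\int(\psi-\Pi\psi)(g'-s_0).$$
Take $s_0$ from (S1), applied to $g'$ with the weight $\omega^{-1}$. Then
$$e(x)^2\le C\|\omega\psi\|_2^2\,\|\omega^{-1}(g'-s_0)\|_2^2\le C\delta^{2r-1}\int_0^1e^{-2a|x-t|/\delta}g^{(r)}(t)^2\,dt.$$
Integrating over $x$ gives $\|e\|_2^2\le C\delta^{2r}\|g^{(r)}\|_2^2$.

Because $g-e\in\mathbb S_i$, we have $g-P_ig=e-P_ie$. Because $e'$ is $L^2$-orthogonal to $(P_ie)'$, we have $\|P_ie\|_{H^1}^2=\int e\,P_ie$. Hence $\|P_ie\|_\infty\le C\|P_ie\|_{H^1}\le C\|e\|_2$. This proves (4.3), and (4.4) follows.

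For (4.5), use (4.3) with the same $\delta$ throughout the block. The upper level sets of $x\mapsto e^{-c|x-t|/\delta}$ are intervals, so
$$\sum_{i\le2m}e^{-c|x_i-t|/\delta}\le2m(C\delta+2d_{2m})\qquad\text{for every }t.\qquad\square$$

Define the linear functionals
$$v_i(g)=(P_ig-g)(x_i),\qquad\xi_0(g)=\frac1n\sum_{i=1}^n\varepsilon_ig(x_i),\qquad\xi_1=\frac1n\sum_{i=1}^n\varepsilon_iv_i,\qquad\xi=\xi_0+\xi_1.$$
Both $v_i$ and $\xi_1$ vanish on polynomials of degree below $q$. They therefore belong to the Hilbert space dual to the seminorm $J^{1/2}$, whose norm we denote by $\|\cdot\|_{J,*}$. By (4.4) and the definition of $\|\cdot\|_h$,
$$\|v_i\|_{J,*}^2\le C\Delta_i^{2q-1},\qquad\|\cdot\|_{h,*}\le h^{-q}\|\cdot\|_{J,*}.\tag{4.6}$$

Put $\mathcal E(f,g)=n^{-1}\sum_iP_if(x_i)P_ig(x_i)$ and $\mathcal E_h=\mathcal E+h^{2q}J$. For $\lambda=nh^{2q}$, the normal equations are
$$\mathcal E_h(\tilde f_{n,\lambda},g)=\xi(g)+\frac1n\sum_{i=1}^nf_0(x_i)P_ig(x_i),\qquad g\in\mathbb S_n.\tag{4.7}$$
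The identity $u^{\rm T}M^{-1}u=\sup_c(c^{\rm T}u)^2/c^{\rm T}Mc$, valid for positive definite $M$, gives
$$\mathrm{df}(\lambda)=\frac1n\sum_{i=1}^n\ \sup_{0\ne g\in\mathbb S_n}\frac{P_ig(x_i)^2}{\mathcal E_h(g,g)}.\tag{4.8}$$
As for any penalized least squares problem, $W(\lambda)$ is nondecreasing and $J(\tilde f_{n,\lambda})$ is nonincreasing in $\lambda$. Also, $V(\lambda)\ge W(\lambda)/n$.

### 4.2. Proof of Theorem 1

*Part (i).* In this proof $h=n^{-\gamma}$, so that $h^{2q}=1/(nh)=n^{\gamma-1}$. Sums over $m$ run over the powers of two not exceeding $n$. Both cases of Assumption 3 imply $E\Delta_n=O(h)$ and $d_n=O_p(h)$.

*Step 1: the design.* Put $\Lambda_n=\sum_mm\Delta_m^{2q-1}(\Delta_m+d_{2m})$. In case (a),
$$E\Lambda_n^{1/(2q)}\le\sum_mm^{1/(2q)}E(\Delta_m+d_{2m})=O(n^{\gamma/(2q)}).$$
In case (b), since $\Delta_m+d_{2m}\le2$,
$$E\Lambda_n^{1/(2q-1)}\le2\sum_mm^{1/(2q-1)}E\Delta_m=O(n^{\gamma/(2q-1)}).$$
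In both cases $\Lambda_n=O_p(n^\gamma)$. By (4.5), simultaneously for all $g\in H^q$,
$$\frac1n\sum_{i=1}^nv_i(g)^2\le O_p(h^{2q})J(g).\tag{4.9}$$

Let $t=\max(h,2Cd_n)$, with $C$ from (4.2). Then $t=O_p(h)$, and $t\le1$ with probability tending to one. On that event,
$$\|g\|_{F_n}^2\le\tfrac32\|g\|_t^2,\qquad\|g\|_F^2\le2\|g\|_{F_n}^2+t^{2q}J(g).$$
Together with (4.9), these show that, simultaneously for all $g\in H^q$,
$$\|g\|_{F_n}^2\le O_p(1)\|g\|_h^2,\qquad\|g\|_h^2\le O_p(1)\,\mathcal E_h(g,g).\tag{4.10}$$

*Step 2: the noise.* By Assumption 2, the summands of $\xi_0$ are orthogonal in mean square. Hence (4.1) gives $E\|\xi_0\|_{h,*}^2=O\{1/(nh)\}$.

For $M>1$, put $\delta_i=Mh(n/i)^{1/(2q)}$. Since $\Delta_i$ is nonincreasing, Markov's inequality gives
$$P(\Delta_i>\delta_i\text{ for some }i\le n)\le\sum_mP(\Delta_m>\delta_{2m})\le\frac{C'}M\sum_m(m/n)^{1/(2q)-\gamma}\le\frac{C'}M.$$
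Also, $\sum_{i\le n}\delta_i^{2q-1}\le CM^{2q-1}nh^{2q-1}$. The truncated summands $\varepsilon_iv_i1\{\Delta_i\le\delta_i\}$ are again orthogonal in mean square. By (4.6),
$$\sum_{i\le n}\Delta_i^{2q-1}=O_p(nh^{2q-1}),\qquad\|\xi_1\|_{J,*}^2=O_p(h^{2q-1}/n).\tag{4.11}$$
Therefore $\|\xi\|_{h,*}=O_p(h^q)$.

*Step 3: $\lambda\in[c_1n^\gamma,c_2n^\gamma]$.* By (S1), there is an $s\in\mathbb S_n$ with $J(s)\le CJ(f_0)$ and $\|f_0-s\|_h=O_p(h^q)$. By (4.9) and (4.10),
$$\frac1n\sum_i(f_0-P_is)(x_i)^2=O_p(h^{2q}).$$
With $e=\tilde f_{n,\lambda}-s$, the normal equations give
$$\mathcal E(e,e)+\frac\lambda nJ(e)=\xi(e)+\frac1n\sum_i(f_0-P_is)(x_i)P_ie(x_i)-\frac\lambda nJ(s,e).$$
The left side is at least $\min(1,c_1)\mathcal E_h(e,e)$. The right side is at most $O_p(h^q)\mathcal E_h(e,e)^{1/2}$. By (4.10), $\|\tilde f_{n,\lambda}-f_0\|_h=O_p(h^q)$, uniformly over this range of $\lambda$.

*Step 4: GCV.* Let $\underline\lambda=c_\lambda n^\gamma$. Equations (4.1), (4.6), (4.8), (4.10) and (4.11) give ${\rm df}(\underline\lambda)=O_p(n^\gamma)$. Evaluating the criterion in (2.1) at $s$ gives $W(\underline\lambda)=O_p(n)$. Hence
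$$W(\hat\lambda_n)\le nV(\hat\lambda_n)\le nV(\underline\lambda)=W(\underline\lambda)+O_p(n^\gamma).$$
Moreover, $J(\tilde f_{n,\hat\lambda_n})\le J(\tilde f_{n,\underline\lambda})$. Thus the criterion with penalty $\underline\lambda$, evaluated at $\tilde f_{n,\hat\lambda_n}$, exceeds its minimum by $O_p(n^\gamma)$. This excess equals $n\mathcal E(e,e)+\underline\lambda J(e)$, where now $e=\tilde f_{n,\hat\lambda_n}-\tilde f_{n,\underline\lambda}$. By (4.10), $\|e\|_h=O_p(h^q)$, and Step 3 completes the proof.

*Part (ii).* We may assume that $k_n\to\infty$. Let $m(n)$ be the least power of two that is at least $2(p+1)k_n$. Choose $n_1<n_2<\cdots$ inductively so that $m_j=m(n_j)$ is strictly increasing and
$$m_j^q\le4^{-j}n_j^{q\gamma},\qquad\sum_{l<j}m_l^{-q}(\pi m_l/m_j)^{p+1}\le2^{-j}m_j^{-q}.$$
This is possible because $m(n)\to\infty$, $m(n)=o(n^\gamma)$ and $p+1>q$. Put
$$f_0(x)=\sum_j2^{-j}m_j^{-q}\cos(2\pi m_jx),$$
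which belongs to $C^q$.

Let $\nabla$ be the forward difference of order $p+1$ with step $1/(2m_j)$. It annihilates the terms with index above $j$, and multiplies the $j$th term by $(-2)^{p+1}$. The earlier terms contribute at most $2^{-j}m_j^{-q}$ in absolute value.

If $s$ has at most $k_{n_j}$ pieces, then $\nabla s$ is defined and vanishes on a set of measure at least $3/4$. Also, $|\cos(2\pi m_jx)|\ge1/2$ on a set of measure $2/3$. Hence $|\nabla(f_0-s)|\ge2^{-j}m_j^{-q}$ on a set of measure at least $5/12$. Since $\|\nabla g\|_2\le2^{p+1}\|g\|_2$, we get $\|f_0-s\|_2\ge C^{-1}2^jn_j^{-q\gamma}$. $\square$

### 4.3. Proof of Theorem 2

From now on $\lambda=nh^{2q}$, and we index the estimators, $W$, $V$ and df by $h$. Define
$$f_h=\sum_ka_k\theta_k\phi_k,\qquad\beta_h=f_0-f_h,\qquad\zeta_k=\xi_0(\phi_k),\qquad u_h=\sum_ka_k\zeta_k\phi_k.$$
Then, for $g\in H^q$,
$$h^{2q}J(f_h,g)=\langle\beta_h,g\rangle_F,\qquad\langle u_h,g\rangle_h=\xi_0(g).\tag{4.12}$$
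Put $N_j(h)=\sum_ka_k^j$. For $j=1,2$ and $h\le1$, we have $C^{-1}/h\le N_j(h)\le C/h$. By (4.1),
$$K_h(x):=\sum_ka_k\phi_k(x)^2=\sup_{g\ne0}g(x)^2/\|g\|_h^2\le C/h.$$
Note that $L_n(h)=\|\beta_h\|_F^2+\sigma^2N_2(h)/n$.

The eigenvalue equation gives $\phi_k^{(2q)}=(-1)^q\rho_kw\phi_k$ in the weak sense. Therefore
$$\Big\|\Big(\sum_kg_k\phi_k\Big)^{(2q)}\Big\|_2^2\le w_+\sum_k\rho_k^2g_k^2\tag{4.13}$$
whenever the right side is finite. Using $1-a_k=h^{2q}\rho_ka_k$, we obtain
$$J(f_h)\le J(f_0),\qquad\|\beta_h\|_h^2\le h^{2q}J(f_0),\qquad\|f_h^{(2q)}\|_2\le Ch^{-2q}\|\beta_h\|_F.\tag{4.14}$$
By dominated convergence,
$$\alpha(h):=h^{-2q}\|\beta_h\|_F^2=\sum_k\rho_k\theta_k^2a_k(1-a_k)\longrightarrow0\quad\text{as }h\to0.\tag{4.15}$$
The norm $\|\beta_h\|_F$ increases with $h$. Since some $\rho_k\theta_k^2$ is positive, $\|\beta_h\|_F\ge h^{2q}/C'$ for $h\le1$.

Take $C_*\ge1$, and set
$$h_0=(n^{-1}\log n)^{1/(2q)},\qquad\delta=An^{-\gamma},\qquad h_1=c_\lambda^{1/(2q)}n^{-\gamma},\qquad h_2=(\log n)^{-2}.$$
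For large $n$, $h_0\le\delta\le h_1\le h_2$. The GCV search range is $h\in[h_1,1]$, and the oracle range is $h\ge h_0$. By the law of the iterated logarithm for $F_n$ (Chung (1949)), almost surely
$$d_n=O\{(n^{-1}\log\log n)^{1/2}\},\qquad\text{so that }d_n/h_0\to0.\tag{4.16}$$

**Lemma 2.** *Almost surely, uniformly in $h\in[h_0,h_2]$, the quantities*
$$\|u_h\|_h^2-\frac{\sigma^2N_1}n,\qquad\|u_h\|_F^2-\frac{\sigma^2N_2}n,\qquad\frac1{n^2}\sum_{i=1}^n\{K_h(x_i)-N_1\}$$
*are $o\{1/(nh)\}$, and the quantities $\xi_0(\beta_h)$, $\langle u_h,\beta_h\rangle_F$ and $\xi_1(f_h)$ are $o\{L_n(h)\}$.*

*Proof.* Let $X_n(h)$ be one of the six quantities, and let $Z_n(h)$ be its normalizer, $1/(nh)$ or $L_n(h)$. Write $\dot X=h\,\partial X/\partial h$, so that $\dot a_k=-2qa_k(1-a_k)$. We claim that, for $h\le1$,
$$EX_n(h)^2+E\dot X_n(h)^2\le C'(h+n^{-1})Z_n(h)^2.\tag{4.17}$$

For the first two quantities, $X_n$ and $\dot X_n$ have the form $\sum_kc_k(\zeta_k^2-\sigma^2/n)$ with $|c_k|\le Ca_k$. The kernel $\sum_kc_k\phi_k(x)\phi_k(x')$ is at most $C/h$ in absolute value on the diagonal. Its squared $L^2(F\times F)$ norm is $\sum_kc_k^2\le C/h$. Separating the diagonal and off-diagonal terms of the double sum over observations bounds the variance by $C'(n^{-3}h^{-2}+n^{-2}h^{-1})$. For the third quantity, the same diagonal bound gives $C'n^{-3}h^{-2}$.

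For the fourth and fifth, $X_n$ and $\dot X_n$ have the form $\sum_kc_k\theta_k\zeta_k$ with $|c_k|\le C(1-a_k)$. The variance is at most $C\sigma^2\|\beta_h\|_F^2/n\le ChL_n(h)^2$.

For the sixth, let $g$ be $f_h$ or $\dot f_h$. Then $J(g)\le C'$ and, by (4.13), $\|g^{(2q)}\|_2^2\le C'h^{-2q}$. The pair $(x_i,\varepsilon_i)$ is independent of the past, which determines $\kappa_i$. Apply (4.4) with $r=q$ and with $r=2q\le p+1$ to get
$$E\xi_1(g)^2=\frac{\sigma^2}{n^2}\sum_{i\le n}E\|P_ig-g\|_F^2\le\frac{C'}{n^2}\sum_{i\ge1}\min(i^{-2q\gamma},\,h^{-2q}i^{-4q\gamma})\le\frac{C'}{n^2h}.$$
The last step splits the sum at $i=h^{-1/\gamma}$. This proves (4.17).

For the first three quantities, $n^2X_n(h)$ and $n^2\dot X_n(h)$ are martingales in $n$. For the last three, $nX_n(h)$ and $n\dot X_n(h)$ are. On a rectangle $m\le n\le2m$, $t\le h\le2t$, the normalizer varies by a bounded factor. Also,
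$$\sup_{t\le h\le2t}X_n(h)^2\le C\int_t^{2t}\{X_n(h)^2+\dot X_n(h)^2\}\frac{dh}h.$$
By Doob's inequality and (4.17), the supremum of $(X_n/Z_n)^2$ over the rectangle has expectation at most $C'(t+1/m)$. Summing over the $O(\log m)$ dyadic values of $t$ that are needed gives $C'\{(\log m)^{-2}+m^{-1}\log m\}$. This is summable over $m=2^j$, which proves the lemma. $\square$

**Lemma 3.** *Almost surely, for all large $n$ and all $g\in H^q$,*
$$\frac1n\sum_{i\le n}v_i(g)^2\le C\delta^{2q}J(g),\qquad\frac1n\sum_{i\le n}\|v_i\|_{J,*}^2\le C\delta^{2q-1},\qquad\|\xi_1\|_{J,*}^2\le\frac{C\sigma^2\delta^{2q-1}}n.$$
*Moreover, $\sup_{h\le h_2}h\sum_{i\le n}v_i(f_h)^2\to0$ almost surely.*

*Proof.* Put $\delta_i=\min(1,Ai^{-\gamma})$ for $i\ge i_0$, and $\delta_i=1$ otherwise. By (4.16), $d_{2m}=o(\delta_m)$ almost surely. Summing (4.5) over dyadic $m$ gives the first bound. The second follows from (4.6), since $\sum_{i\le n}\delta_i^{2q-1}\le Cn\delta^{2q-1}$ for large $n$.

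For the third, let $M_j=\sum_{i\le j}\varepsilon_iv_i$, so that $E\|M_j\|_{J,*}^2\le C'j^{2\gamma}$. Let $g_j$ represent $M_{j-1}$ with respect to $J$. Then
$$\|M_n\|_{J,*}^2\le C\sum_{j\le n}\delta_j^{2q-1}\varepsilon_j^2+2\sum_{j\le n}\varepsilon_jv_j(g_j).$$
Both $g_j$ and $\kappa_j$ depend only on the past. Hence (4.4) gives
$$E\{\varepsilon_jv_j(g_j)\}^2\le C\sigma^2\delta_j^{2q}E\|M_{j-1}\|_{J,*}^2\le C'j^{(2-2q)\gamma}.$$
The martingale series
$$\sum_jj^{-2\gamma}\varepsilon_jv_j(g_j)\qquad\text{and}\qquad\sum_jj^{-2\gamma}\delta_j^{2q-1}(\varepsilon_j^2-\sigma^2)$$
therefore have terms with variances $O(j^{-1-\gamma})$ and $O(j^{-2})$, and both converge almost surely. By Kronecker's lemma,
$$\|M_n\|_{J,*}^2\le C\sigma^2n\delta^{2q-1}+o(n^{2\gamma}).$$
Since $n\delta^{2q-1}=A^{2q-1}n^{2\gamma}$ and $\xi_1=M_n/n$, the third bound follows.

For the last assertion, apply (4.5) with $r=q$ and $r=2q$, and use (4.14). There is an almost surely finite $Y$, independent of $h$ and $m$, such that
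$$\sum_{m\le i<2m}v_i(f_h)^2\le Y\min\{m^\gamma,\ m^{-(2q-1)\gamma}h^{-2q}\alpha(h)\}.$$
The two terms in the minimum are equal when $m^\gamma=\alpha(h)^{1/(2q)}/h$. The sum over dyadic $m$ is thus at most $CY\alpha(h)^{1/(2q)}/h$. Now use (4.15). $\square$

**Lemma 4.** *Let $\Delta_n\le\delta\le h\le1$, and let ${\rm dist}_h$ denote the distance to $\mathbb S_n$ in $\|\cdot\|_h$. Then*
$${\rm dist}_h(f_h)\le C(\delta/h)^q\|\beta_h\|_F.$$
*If $\ell^h$ represents a bounded linear functional $\ell$ with respect to $\langle\cdot,\cdot\rangle_h$, then*
$${\rm dist}_h(\ell^h)\le C(\delta/h)^q\|\ell\|_{\delta,*}.$$

*Proof.* Split $g=\sum_kg_k\phi_k$ according to whether $\delta^{2q}\rho_k\le1$. Approximate the low-frequency part using (S1) with $r=2q$, together with (4.13). Approximate the remaining part by zero, noting that $1+h^{2q}\rho_k\le2h^{2q}\rho_k$ there. This gives
$${\rm dist}_h(g)^2\le Ch^{2q}\sum_k\rho_k\min(1,\delta^{2q}\rho_k)g_k^2.$$
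For $g=f_h$, use $h^{2q}\delta^{2q}\rho_k^2a_k^2=(\delta/h)^{2q}(1-a_k)^2$. For $g=\ell^h$, we have $g_k=a_k\ell(\phi_k)$ and
$$h^{2q}\rho_ka_k^2\min(1,\delta^{2q}\rho_k)\le2(\delta/h)^{2q}a_k(\delta).$$
It remains to note that $\|\ell\|_{\delta,*}^2=\sum_ka_k(\delta)\ell(\phi_k)^2$. $\square$

We now work on the event of probability one where (4.16), Lemmas 2 and 3, and $\bar\sigma_n^2:=n^{-1}\sum_i\varepsilon_i^2\to\sigma^2$ all hold. Write
$$L=L_n(h),\qquad\tau=(\delta/h)^{q-1/2}.$$
The symbol $\eta$ denotes any quantity with $|\eta|\le C\tau+o(1)$, where the $o(1)$ term is uniform in $h\in[h_1,h_2]$. On this interval $\tau\le C_*^{-(2q-1)/(4q)}$. Only finitely many such quantities occur below, so we can fix $C_*$ to make all of them eventually at most $1/2$ in absolute value.

**Lemma 5.** *Uniformly in $h\in[h_1,h_2]$,*
$$\|\tilde f_{n,h}-f_h-u_h\|_h=\eta L^{1/2},\qquad\|\tilde f_{n,h}-f_0\|_F^2=(1+\eta)L,\tag{4.18}$$
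$$W(h)/n=\bar\sigma_n^2+(1+\eta)L-2\sigma^2N_1/n,\qquad V(h)=\bar\sigma_n^2+(1+\eta)L.\tag{4.19}$$

*Proof.* *Step 1: preliminary bounds.* Recall that $\sigma^2/(nh)\le CL$. By Lemma 3, (4.2) and (4.16), for all $f,g\in H^q$,
$$\Big\{\frac1n\sum_iv_i(g)^2\Big\}^{1/2}\le\eta\|g\|_h,\qquad|\mathcal E(f,g)-\langle f,g\rangle_F|\le\eta\|f\|_h\|g\|_h.\tag{4.20}$$
By Lemmas 2 and 3 and (4.6),
$$\|u_h\|_h\le CL^{1/2},\qquad\|\xi_1\|_{h,*}=\eta L^{1/2},\qquad\frac1n\sum_iv_i(f_h)^2=o(L).\tag{4.21}$$
Since $L\ge(\log n)^2/(C'n)$, equations (4.14) and (4.16) give
$$(d_n/h)\|\beta_h\|_h\le C'd_n=o(L^{1/2}).\tag{4.22}$$
Likewise, $(d_n/h)\|u_h\|_h=o(L^{1/2})$. By (4.1), the first inequality in (4.2), and Lemma 2,
$$\|\beta_h\|_{F_n}\le CL^{1/2},\qquad\|\beta_h-u_h\|_{F_n}^2=\|\beta_h-u_h\|_F^2+o(L)=\{1+o(1)\}L.\tag{4.23}$$

*Step 2: linearization.* Put $e=\tilde f_{n,h}-f_h-u_h$. By (4.7) and (4.12), for $g\in\mathbb S_n$,
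$$\begin{aligned}\mathcal E_h(e,g)={}&\xi_1(g)+\{\langle u_h,g\rangle_F-\mathcal E(u_h,g)\}-\frac1n\sum_iv_i(f_h)P_ig(x_i)\\&+\frac1n\sum_i\beta_h(x_i)v_i(g)+\{\langle\beta_h,g\rangle_{F_n}-\langle\beta_h,g\rangle_F\}.\end{aligned}$$
By (4.2) and (4.20)–(4.23), each of the five terms is at most $\eta L^{1/2}\|g\|_h$ in absolute value.

Let $s\in\mathbb S_n$ be nearest to $f_h+u_h$ in $\|\cdot\|_h$. Lemma 2 at $h=\delta$ gives $\|\xi_0\|_{\delta,*}^2=\|u_\delta\|_\delta^2\le C\sigma^2/(n\delta)$. Hence, by Lemma 4,
$$\|f_h+u_h-s\|_h\le C(\delta/h)^q\{\|\beta_h\|_F+\sigma(n\delta)^{-1/2}\}\le C\tau L^{1/2}.$$
Take $g=\tilde f_{n,h}-s$. By (4.20),
$$\tfrac12\|g\|_h^2\le\mathcal E_h(g,g)=\mathcal E_h(e,g)+\mathcal E_h(f_h+u_h-s,g)\le\eta L^{1/2}\|g\|_h.$$
Thus $\|e\|_h=\eta L^{1/2}$. Since $f_0-\tilde f_{n,h}=\beta_h-u_h-e$, equation (4.23) completes the proof of (4.18).

*Step 3: residuals.* The $i$th residual is $\varepsilon_i+z_i$, where
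$$z_i=(\beta_h-u_h)(x_i)-v_i(f_h)-v_i(u_h)-P_ie(x_i).$$
By (4.20), (4.21) and (4.23), $n^{-1}\sum_iz_i^2=(1+\eta)L$. Further,
$$\frac1n\sum_i\varepsilon_iz_i=\xi_0(\beta_h)-\|u_h\|_h^2-\xi_1(f_h)-\xi_1(u_h)-\xi(e)=-\frac{\sigma^2N_1}n+\eta L,$$
by Lemma 2, (4.21) and $\|\xi_0\|_{h,*}=\|u_h\|_h$. This proves the expansion of $W$.

*Step 4: degrees of freedom.* Let $\mu_i$ be the norm of the functional $g\mapsto P_ig(x_i)$ on $(\mathbb S_n,\|\cdot\|_h)$. By (4.8) and (4.20), ${\rm df}=(1+\eta)n^{-1}\sum_i\mu_i^2$.

Evaluation at $x$ has norm $K_h(x)^{1/2}$ on $H^q$. Restricting it to $\mathbb S_n$ changes the norm by at most the distance of its representer from $\mathbb S_n$. By Lemma 4, this distance is at most $C(\delta/h)^qK_\delta(x)^{1/2}\le C\tau h^{-1/2}$. Therefore
$$|\mu_i-K_h(x_i)^{1/2}|\le C\tau h^{-1/2}+h^{-q}\|v_i\|_{J,*}.$$
By Lemma 3, the root mean square of the right side over $i\le n$ is at most $C\tau h^{-1/2}$. Lemma 2 now gives ${\rm df}=(1+\eta)N_1$.

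Finally, $L$ and $N_1/n$ tend to zero uniformly, so $W/n\to\sigma^2$ uniformly. Hence
$$V-W/n=\{2+o(1)\}\sigma^2\,{\rm df}/n=2\sigma^2N_1/n+\eta L,$$
which proves (4.19). $\square$

*Completion of the proof.* We locate the best penalty, then the GCV choice, and then treat the full-data estimator.

*The best penalty.* Take $h=Mn^{-\gamma}$ in (3.1) and use (4.15). This gives $\limsup_nn^{2q\gamma}L_n^*\le C\sigma^2/M$ for every $M>0$, so
$$L_n^*=o(n^{-2q\gamma}).\tag{4.24}$$
For large $n$, the infimum is attained at some $h^*$. Since $\|\beta_{h_2}\|_F^2\ge(\log n)^{-8q}/C'$, we have $h^*<h_2$. Since $\sigma^2/(nh^*)\le CL_n^*$, we have $n^\gamma h^*\to\infty$. Thus $h^*\in[h_1,h_2]$ eventually, and $\tau(h^*)\to0$. By Lemma 5,
$$V(h^*)=\bar\sigma_n^2+\{1+o(1)\}L_n^*.\tag{4.25}$$
Because $|\dot L_n|\le4qL_n$, the same expansion holds at the grid point nearest to $h^*$.

*The GCV choice.* Let $\hat h$ correspond to $\hat\lambda_n$. For $h>h_2$, monotonicity of $W$ and (4.19) give
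$$V(h)\ge W(h_2)/n\ge\bar\sigma_n^2+(\log n)^{-8q}/C'.$$
This eventually exceeds (4.25), so $\hat h\in[h_1,h_2]$. Comparing (4.19) with (4.25), and using $|\eta|\le1/2$, we get $L_n(\hat h)\le3L_n^*$ eventually.

By (4.24), this forces $n^\gamma\hat h\to\infty$. Hence $\eta=o(1)$ at $\hat h$. A second comparison of (4.19) with (4.25) gives $L_n(\hat h)/L_n^*\to1$. By (4.18),
$$\|\tilde f_{n,\hat h}-f_0\|_F^2=\{1+o(1)\}L_n^*.$$

*The smoothing spline.* Steps 1 and 2 of Lemma 5 apply to (1.1), with $P_i$ replaced by the identity and $\mathbb S_n$ by $H^q$. Then $v_i=0$, $\xi_1=0$ and $s=f_h+u_h$, so no term involving $\tau$ occurs. The remaining bounds use only Lemma 2, (4.14) and (4.16), which hold on $[h_0,h_2]$. Uniformly on that interval,
$$\|\hat f_{n,h}-f_h-u_h\|_h=o(L^{1/2}),\qquad\|\hat f_{n,h}-f_0\|_F^2=\{1+o(1)\}L.\tag{4.26}$$

For $h>h_2$, the difference $e=\hat f_{n,h}-f_h$ satisfies
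$$\|e\|_{F_n}^2+h^{2q}J(e)=\xi_0(e)+\langle\beta_h,e\rangle_{F_n}-\langle\beta_h,e\rangle_F.$$
By (4.2), the left side is eventually at least $\frac12\|e\|_{h_2}^2$. Since $\|\beta_h\|_{h_2}\le\|f_0\|_{h_2}$, the right side is at most
$$\{\|u_{h_2}\|_{h_2}+C(d_n/h_2)\|f_0\|_{h_2}\}\|e\|_{h_2}.$$
Therefore $\|e\|_F=O(n^{-1/3})$ uniformly in $h>h_2$, and
$$\|\hat f_{n,h}-f_0\|_F\ge\|\beta_{h_2}\|_F-O(n^{-1/3})\ge(\log n)^{-4q}/C'.$$

By (4.24) and (4.26), the denominator in (3.2) is $\{1+o(1)\}L_n^*$. The last assertion of the theorem follows from the first equations in (4.18) and (4.26), evaluated at $\hat h$. $\square$

### 4.4. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The norms $\|\cdot\|_2$ and $\|\cdot\|_F$ are equivalent, so it suffices to bound $L_n^*$. Part (i) is (4.24).

For (ii), equation (4.12) gives $\langle\beta_h,g\rangle_h=h^{2q}J(f_0,g)$. Integration by parts and Sobolev interpolation give
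$$|J(f_0,g)|\le C'\|g^{(q-1)}\|_\infty\le C'h^{1/2-q}\|g\|_h.$$
Taking $g=\beta_h$ yields $\|\beta_h\|_F^2\le C'h^{2q+1}$. Now choose $h=n^{-1/(2q+2)}$.

For (iii), use $(1-a_k)^2\le(h^{2q}\rho_k)^{l/q}$ and choose $h=n^{-1/(2l+1)}$. $\square$

*Proof of Proposition 1.* The bound on $\Delta_n$ holds by construction. Each interval produced by the compulsory bisections at time $2^j$ is longer than $A2^{-(j+1)\gamma}/2$. So $O(2^{j\gamma})$ knots are added at that time, and
$$|\kappa_{2^j}|=O(2^{j\gamma}),\qquad\sum_{j:\,2^j\le n}|\kappa_{2^j}|=O(n^\gamma).$$
Each $G_j$ is banded, and at most $p+1$ B-splines are nonzero at any point. This gives the claims about storage and Step 2.

The matrix $C_{2^j,2^j}$ is banded and positive definite. By nesting, $C_{2^{j+1},2^j}$ has at most $(p+1)^2$ nonzero entries in each row. Hence $Q_{2^{j+1},2^j}$ and its transpose can be applied to a vector in $O(2^{j\gamma})$ operations and memory. By the product rule for $Q$, one sweep down and up the levels applies $S_n$ to a vector in $O(n^\gamma)$ operations and memory, and $T_n$ is formed in the same way.

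The matrix $D_n$ is also banded. Conjugate gradients therefore solve systems in $S_n+\lambda D_n$ in finitely many steps, within the same memory. The trace in (2.2) can be accumulated one column at a time, and the grid can be scanned one point at a time. $\square$

## References

Chung, K. L. (1949). An estimate concerning the Kolmogoroff limit distribution. *Transactions of the American Mathematical Society* **67**, 36–50.

Ciarlet, P. G. (1978). *The Finite Element Method for Elliptic Problems.* North-Holland, Amsterdam.

Claeskens, G., Krivobokova, T. and Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. *Biometrika* **96**, 529–544.

Craven, P. and Wahba, G. (1978). Smoothing noisy data with spline functions. *Numerische Mathematik* **31**, 377–403.

de Boor, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Mathematics of Computation* **30**, 765–771.

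Douglas, J., Dupont, T. and Wahlbin, L. (1975). Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems. *Mathematics of Computation* **29**, 475–483.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *The Annals of Statistics* **14**, 1101–1112.

O'Sullivan, F. (1986). A statistical perspective on ill-posed inverse problems. *Statistical Science* **1**, 502–518.

Quan, M. and Lin, Z. (2024). Optimal one-pass nonparametric estimation under memory constraint. *Journal of the American Statistical Association* **119**, 285–296.

Schumaker, L. (2007). *Spline Functions: Basic Theory.* 3rd Edition. Cambridge University Press, Cambridge.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *The Annals of Statistics* **41**, 2608–2638.

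Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *The Annals of Statistics* **13**, 970–983.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* **10**, 1040–1053.

Utreras, F. (1983). Natural spline functions, their associated eigenvalue problem. *Numerische Mathematik* **42**, 107–117.

Xiao, L. (2019). Asymptotic theory of penalized splines. *Electronic Journal of Statistics* **13**, 747–794.

Xue, D. and Yao, F. (2022). Dynamic penalized splines for streaming data. *Statistica Sinica* **32**, 1363–1380.

Yang, Y. and Yao, F. (2023). Online estimation for functional data. *Journal of the American Statistical Association* **118**. arXiv:2111.02750.

Yi, H., Wang, Z. and Zhao, X. (2026). Renewable estimation for generalized nonparametric regression with dynamic spline bases and likelihood pullback. arXiv:2611.20904.

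Zhang, T. and Lei, J. (2025). Online estimation with rolling validation: Adaptive nonparametric estimation with streaming data. arXiv:2310.12140.

Zhang, T. and Simon, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *The Annals of Statistics* **50**, 2848–2871.
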